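# LDPC Codes for Hashing with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asteris and Dimakis showed that random parities of logarithmic degree form Average Universal (AU) hash families, which can replace universal hashing in approximate counting. Universal hashing has another well-known property: its output is secret from an observer holding quantum side information. We ask how sparse the parities can be if this property is to survive.**

**We determine the threshold at every entropy rate, in closed form in terms of complete elliptic integrals. At rate 1/2, the critical expected degree of i.i.d. parities is $\frac{\pi}{\pi-2}\ln n$. At every rate there is a range of densities in which the family is AU with nearly ideal parameters, yet a quantum observer distinguishes its output from uniform with advantage tending to one. The proof also solves the channel optimization problem posed by Alrabiah and Guruswami.**

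## I. Introduction

Hashing-based algorithms for discrete integration partition $\{0,1\}^n$ with random parity constraints, and they run faster when the parities are short. Ermon *et al.* [2] observed that these algorithms need the collision probability to be small only on average over a large set, and called such families Average Universal. Asteris and Dimakis [1] related this property to the average distance distribution of a code ensemble. They concluded that $\Theta(n)$ parities, each including every variable with probability $p=c\ln n/n$, suffice for a suitable constant $c$. Related guarantees appear in [3], [4], and earlier, for randomness extraction, in the work of Bogdanov and Guo [5].

Universal hashing is also the standard tool for privacy amplification, where it works equally well against classical and quantum observers [6], [7]. This is not true of every extractor. Gavinsky *et al.* [8] gave a counterexample for sources of min-entropy $n-O(\sqrt n)$; see [9] for a discussion. It is natural to ask whether the sparse AU families inherit this property of universal hashing, and at what density.

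The question turns out to be tied to bounds on codes. Alrabiah and Guruswami [10] bound the rate of binary codes by the capacity of any symmetric classical-quantum channel whose *pretty good measurement* has bit error below the relative distance. They recover and improve the classical bounds, and leave open the best choice of channel. Salmon [11] showed that their criterion also bounds Delsarte's linear program, and that the half-rate point of that program is $1/2-1/\pi$.

**Our Contributions** We give an explicit function $D$ such that, for sources of entropy rate $\beta$, the ensemble of [1] is secure against quantum observers if $c>1/(2D(\beta))$ and fails completely if $c<1/(2D(\beta))$. Average Universality holds already at a strictly smaller density. For example, at $\beta=1/2$ the constant in [1] is about $26.2$, any $c>2.554$ gives an AU family, and the quantum threshold is $\pi/(\pi-2)\approx2.752$. Appendix C determines the optimal degree over all LDPC ensembles.

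Second, we show that $D$ is the optimal curve in the problem of [10]. Its value at rate $1/2$ should be credited to [11]; to our knowledge the rest of the curve is new. Our bound uses a harmonic majorant, in the spirit of the lower bounds on linear programs in [11], [12]. The matching states are modeled on the entanglement spectrum of the transverse-field Ising chain [13].

## II. Preliminaries

An *$n$-bit state* $\rho$ is a collection of positive semidefinite operators $\rho_{\mathbf x}$, $\mathbf x\in\mathbb F_2^n$, on a finite-dimensional system $Q$, such that $\sigma=\sum_{\mathbf x}\rho_{\mathbf x}$ has trace one. It describes a random string $X$ and an observer's side information. We restrict $Q$ to the support of $\sigma$.

The best probability of guessing $X$ from $Q$ is $2^{-H_{\min}(X|Q)}$. We write $S$ for von Neumann entropy, $H(X|Q)=S(XQ)-S(Q)$, and $H(\cdot)$ for the binary entropy function, all in bits. The insecurity of $h:\mathbb F_2^n\to\mathbb F_2^m$ is
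$$\operatorname{dist}(h,\rho)\triangleq\tfrac12\big\|\rho_{h(X)Q}-2^{-m}I\otimes\sigma\big\|_1 .$$

The pretty good measurement, with effects $\sigma^{-1/2}\rho_{\mathbf x}\sigma^{-1/2}$, produces a guess $X'$ with
$$\mathbb P(X=\mathbf x,X'=\mathbf x')=\operatorname{tr}(R_{\mathbf x}R_{\mathbf x'}),\qquad R_{\mathbf x}\triangleq\sigma^{-1/4}\rho_{\mathbf x}\sigma^{-1/4}.\tag{1}$$
For a one-bit state, let $e(\rho)\triangleq\mathbb P(X\ne X')$. Then $1-2e(\rho)=\operatorname{tr}(R_0-R_1)^2$.

All our families have the form $h(\mathbf x)=\mathbf A\mathbf x+\mathbf b$, with $\mathbf b$ uniform and independent of $\mathbf A$.

**Def. 1** (Quantum AU Hashing). *A family is $(\epsilon,q)$-QAU if $\mathbb P(h(X)=h(X')\mid X\neq X')\le\epsilon$ for every state with $\mathbb P(X=X')\le1/q$. Here $h$ is drawn independently of $(X,X')$.*

If $Q$ is trivial and $X$ is uniform on a set of size $q$, then $X'$ is an independent copy of $X$, and this is the Weak AU condition of [1].

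**Proposition II.1.** *If the family is $(\epsilon,q)$-QAU and $H_{\min}(X|Q)\ge\ell\ge\log_2q$, then*
$$\mathbb E\operatorname{dist}(h,\rho)\le\tfrac12\sqrt{2^{m-\ell}+2^m\epsilon-1}.$$

*Proof.* We follow [7]. Hölder's inequality gives $\|T\|_1^2\le\operatorname{tr}(\nu)\,\|\nu^{-1/4}T\nu^{-1/4}\|_2^2$. With $\nu=I\otimes\sigma$, this yields $4\operatorname{dist}(h,\rho)^2\le2^m\,\mathbb P(h(X)=h(X')\mid h)-1$. Average over $h$ and use $\mathbb P(X=X')\le2^{-\ell}$. □

We now define the threshold curve. For $0<k<1$, let $K,E$ be the complete elliptic integrals of the first and second kind with modulus $k$. For all $k>0$, let
$$K'(k)\triangleq\int_0^{\pi/2}\frac{d\phi}{\sqrt{\cos^2\phi+k^2\sin^2\phi}}=\int_0^\infty\frac{d\xi}{\sqrt{1+k^2\sinh^2\xi}} .$$
The prime on $K$ never denotes a derivative.

**Def. 2.** *For $0<k<1$, put*
$$\begin{aligned}
B(k)&=\frac1{\ln2}\Big[\frac14\ln\frac4k-\frac{(1-k^2)KK'}{2\pi}\Big],&\qquad \delta(k)&=\frac12-\frac E\pi,\\
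B(1/k)&=1-B(k),&\delta(1/k)&=\frac12-\frac{E-(1-k^2)K}{\pi k},
\end{aligned}$$
*and extend by continuity to $k=0,1,\infty$. Define $D$ by $D(B(k))=\delta(k)$.*

By Lemma B.1, $D$ is an increasing convex bijection from $[0,1]$ to $[0,1/2]$. In particular, $2D(\beta)\le\beta$. At $k=1$ we get $D(1/2)=1/2-1/\pi$.

## III. Distance Distribution and Side Information

As in [1], consider an ensemble for which $\mathbb P(\mathbf A\boldsymbol\tau=\mathbf 0)=r(|\boldsymbol\tau|)$ depends only on the Hamming weight. Let $\mu$ be the law of $X+X'$. We must bound
$$\mathbb P(h(X)=h(X'),\,X\ne X')=\sum_{\boldsymbol\tau\neq\mathbf 0}\mu(\boldsymbol\tau)\,r(|\boldsymbol\tau|).\tag{2}$$

Write $\hat f(\mathbf u)=\sum_{\boldsymbol\tau}(-1)^{\mathbf u\cdot\boldsymbol\tau}f(\boldsymbol\tau)$. By (1), $\hat\mu(\mathbf u)=\operatorname{tr}\big(\sum_{\mathbf x}(-1)^{\mathbf u\cdot\mathbf x}R_{\mathbf x}\big)^2\ge0$. Hence
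$$\mu(\boldsymbol\tau)\le\mu(\mathbf 0),\qquad\sum_{\mathbf u}|\hat\mu(\mathbf u)|=2^n\mu(\mathbf 0).\tag{3}$$
The packing argument of [1] needs only the first relation. The second forces $\mu$ onto much larger weights.

**Lemma III.1.** *Let $0<\beta<1$ and $\theta<D(\beta)$. There is $\gamma>0$ such that, for all $n$, every $f:\mathbb F_2^n\to\mathbb R$ with $\sum|f|\le1$ and $\sum|\hat f|\le2^{(1-\beta)n}$ satisfies*
$$\Big|\sum_{|\boldsymbol\tau|=w}f(\boldsymbol\tau)\Big|\le e^{-\gamma n}\qquad\text{for all }w\le\theta n .$$

*Proof.* For $s=\xi+i\eta$, let
$$\Phi(s)\triangleq\sum_{\boldsymbol\tau}f(\boldsymbol\tau)e^{s(n/2-|\boldsymbol\tau|)}=\sum_{\mathbf u}\hat f(\mathbf u)\cosh(s/2)^{n-|\mathbf u|}\sinh(s/2)^{|\mathbf u|}.$$
When $\eta\in\pi/2+\pi\mathbb Z$, both $|\cosh(s/2)|^2$ and $|\sinh(s/2)|^2$ equal $\frac12\cosh\xi$. The two expressions for $\Phi$ therefore give
$$\frac1n\ln|\Phi(s)|\le\begin{cases}0,&\xi=0,\\ \frac12\ln(2\cosh\xi)-\beta\ln2,&\eta\in\pi/2+\pi\mathbb Z.\end{cases}\tag{4}$$

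*The majorant.* Choose $k$ with $B(k)=\beta$. On the half-strip $\Omega=\{\xi>0,\ |\eta|<\pi/2\}$ we have $\operatorname{Re}\sinh s>0$. Using the principal root, define a holomorphic function $u$ on $\Omega$ by
$$u'(s)=-\int_0^k\frac{\delta'(\kappa)\,d\kappa}{\sqrt{1+\kappa^2\sinh^2s}},\qquad u(0)=0.\tag{5}$$

Put $y=|\sinh s|$. The kernel in (5) is at most $|1-\kappa y|^{-1/2}$ in modulus, so its $L^{3/2}(0,k)$ norm is $O((1+y)^{-1/2})$. Also $\delta'\in L^3(0,k)$ by Lemma B.1. Hölder's inequality shows that the integrands are uniformly integrable. Hence $u'$ extends continuously to $\overline\Omega$, and $u'(s)=O(e^{-\xi/2})$. Integrating along the real axis and using Lemma B.1(i), we find that, uniformly in $\eta$,
$$\lim_{\xi\to\infty}u(s)=-\int_0^kK'(\kappa)\delta'(\kappa)\,d\kappa=-\beta\ln2.\tag{6}$$

Let $V(s)=\xi/2+\operatorname{Re}u(s)$, which is even in $\eta$. Extend $V$ continuously to the plane so that it is even in $\xi$ and $\pi$-periodic in $\eta$.

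*Boundary behavior.* On $\partial\Omega$ we have $\sinh^2s=-y^2$. Here $y=|\sin\eta|$ on the vertical side and $y=\cosh\xi$ on the horizontal sides. If $ky\le1$, then $u'$ is real. If $ky\ge1$, only $\kappa<1/y$ contributes to $\operatorname{Re}u'$, and Lemma B.1(ii) gives
$$\partial_\xi V=\tfrac12+\operatorname{Re}u'=\tfrac12\sqrt{(1-y^{-2})_+}\,.$$
There are thus four kinds of boundary points.

1. On the vertical side with $ky\le1$, we have $\partial_\eta V=0$, so $V=0$.
2. On a horizontal side with $ky\ge1$, we have $\partial_\xi V=\frac12\tanh\xi$. By (6), $V=\frac12\ln(2\cosh\xi)-\beta\ln2$.
3. On the vertical side with $ky>1$, the normal derivative $\partial_\xi V$ vanishes.
4. On a horizontal side with $ky<1$, the normal derivative $\partial_\eta V$ vanishes.

Let $\Sigma$ consist of the points of the first two kinds and their reflections and translates. It is closed and contains the corners. By the reflection principle, $V$ is harmonic off $\Sigma$.

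*Comparison.* On the cylinder $\mathbb C/2\pi i\mathbb Z$, the function $\frac1n\ln|\Phi|-V$ is subharmonic off $\Sigma$, and it is nonpositive on $\Sigma$ by (4). Its upper limit as $\xi\to\pm\infty$ is nonpositive, by (6) and the bound $|f|\le2^{-n}\sum|\hat f|\le2^{-\beta n}$. The maximum principle gives $|\Phi|\le e^{nV}$ everywhere.

For $\xi>0$ and $0<\eta<\pi/2$, the number $\sinh^2s$ lies in the upper half-plane, so $\partial_\eta V=-\operatorname{Im}u'\le0$. Hence $V(\xi+i\eta)\le V(\xi)$ for all $\eta$. Extracting a Fourier coefficient in $\eta$ yields
$$\Big|\sum_{|\boldsymbol\tau|=w}f(\boldsymbol\tau)\Big|\le\exp\big(\xi w+nu(\xi)\big).$$
Finally, $u'(0)=-\delta(k)=-D(\beta)$, so $\xi\theta+u(\xi)<0$ for a small fixed $\xi>0$. □

Split (2) into three ranges of weights. Apply (3) in the first range and Lemma III.1 in the second. This gives a criterion involving only the average distance distribution $\binom nw r(w)$.

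**Theorem 1.** *Let $0<\beta<1$ and $0<\theta_0<\theta<D(\beta)$, and let $\gamma$ be as in Lemma III.1. The family is $(\epsilon,2^{\beta n})$-QAU with*
$$(1-2^{-\beta n})\,\epsilon=2^{-\beta n}\sum_{1\le w\le\theta_0n}\binom nw r(w)+ne^{-\gamma n}\max_{w>\theta_0n}r(w)+\max_{w>\theta n}r(w).\tag{7}$$

## IV. The Threshold for Logarithmic Degree Parities

**Theorem 2.** *Fix $0<\alpha\le\beta<1$ and $c>0$. Let $m=\lfloor\alpha n\rfloor$, and let $\mathbf A$ have i.i.d. $\mathrm{Bern}(p)$ entries with $p=c\ln n/n$.*

*(a) If $c>1/(2D(\beta))$, the family is $\big((1+n^{-\Omega(1)})2^{-m},\,2^{\beta n}\big)$-QAU. Consequently, every state with $H_{\min}(X|Q)\ge\ell\ge\beta n$ satisfies*
$$\mathbb E\operatorname{dist}(h,\rho)\le\tfrac12\sqrt{2^{m-\ell}+n^{-\Omega(1)}}.$$

*(b) If $c<1/(2D(\beta))$, there are states $\rho^{(n)}$ with $H_{\min}(X|Q)\ge\beta n$ and $\mathbb E\operatorname{dist}(h,\rho^{(n)})\to1$.*

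*Proof of (a):* By [1, Lemma IV.1],
$$2^mr(w)=(1+(1-2p)^w)^m\le(1+e^{-2pw})^m\le\exp\big(m\,n^{-2cw/n}\big).$$
Choose $\theta<D(\beta)$ with $2c\theta>1$. We bound $2^m$ times each term on the right of (7).

*Case I: $w\le\theta_0n$.* If $\alpha<\beta$, take $\theta_0$ so small that $H(\theta_0)<\beta-\alpha$. The contribution is then exponentially small.

If $\alpha=\beta$, then $c\alpha>1$, because $2D(\beta)\le\beta$. Fix $t>0$ with $(1-t)c\alpha>1$. For $pw\le t$, the inequality $\ln\frac{1+e^{-2x}}2\le-x+x^2/2$ gives $r(w)\le e^{-(1-t)pmw}$. Since $\binom nw\le n^w$, these weights contribute $n^{-\Omega(1)}$. For $pw>t$, we have $r(w)\le(\frac{1+e^{-2t}}2)^m$. These weights contribute $e^{-\Omega(n)}$ once $\theta_0$ is small enough.

*Case II: $\theta_0n<w\le\theta n$.* The contribution is at most $n\exp(-\gamma n+n^{1-2c\theta_0})=e^{-\Omega(n)}$.

*Case III: $w>\theta n$.* The contribution is at most $\exp(n^{1-2c\theta})=1+n^{-\Omega(1)}$.

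Theorem 1 and Proposition II.1 now give (a).

*Proof of (b):* We need states that attain the curve $D$, and a way to exploit them.

**Lemma IV.1.** *For every $\beta\in(0,1)$, there is a sequence of one-bit states with $H(X|Q)\to\beta$ and $e(\rho)\to D(\beta)$.*

*Proof.* See Appendix A-A. □

**Lemma IV.2.** *Let $\rho$ be a one-bit state with $H(X|Q)>\beta$ and $\lambda=1-2e(\rho)\in(0,1)$. There are $n$-bit states $\rho^{(n)}$ with $H_{\min}(X|Q)\ge\beta n$ and the following property. If $\mathbf A$ has at most $n$ rows, its column weights are $n^{o(1)}$, and its row weights $d_i$ satisfy $\sum_i\lambda^{d_i}\ge n^{\Omega(1)}$, then $\operatorname{dist}(h,\rho^{(n)})\to1$.*

*Proof.* See Appendix A-B. □

Apply Lemma IV.1 at a rate slightly above $\beta$ to obtain $\rho$ with $H(X|Q)>\beta$ and $2c\,e(\rho)<1$. The sum $\sum_i\lambda^{d_i}$ has independent terms in $[0,1]$, and its mean is
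$$m\big(1-2p\,e(\rho)\big)^n=n^{1-2c\,e(\rho)+o(1)}.$$
With probability tending to one, it exceeds half its mean and all column weights are below $\ln^2n$. Lemma IV.2 completes the proof of Theorem 2. □

The two parts of the theorem together solve the optimization problem of [10].

**Corollary 1.** *Every one-bit state satisfies $e(\rho)\ge D(H(X|Q))$. For $0<\theta<1/2$, the infimum of the Holevo information over binary-input output-symmetric channels with pretty good bit error below $\theta$ is $1-D^{-1}(\theta)$.*

*Proof.* Suppose that $e(\rho)<D(\beta)$ for some $0<\beta<H(X|Q)$. By Fano's inequality, $e(\rho)>0$. Take $\alpha<\beta$ and $1/(2D(\beta))<c<1/(2e(\rho))$. The proof of (b), run with $\rho$, then contradicts (a).

A channel with uniform input is a one-bit state with Holevo information $1-H(X|Q)$. Conversely, a one-bit state gives a symmetric channel with outputs $\rho_0\oplus\rho_1$ and $\rho_1\oplus\rho_0$. This channel has Holevo information $1-H(X|Q)$ and bit error $e(\rho)$. Now apply Lemma IV.1. □

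*Remark.* By [10, Thm. 1], the asymptotic rate of binary codes of relative distance $\theta$ is at most this infimum. By [11], so is the exponent of Delsarte's program. Lemma III.1 shows that the program can do no better. Indeed, a certificate is a radial $g$ with $\hat g\ge0$, $\sum g>0$, and $g\le0$ at weights at least $\theta n$. Its value is $\sum\hat g/\sum g$. If this is at most $2^{(1-\beta)n}$ with $\theta<D(\beta)$, the lemma applies to $g/\sum|g|$. Almost all the mass of $|g|$ then lies where $g\le0$, which contradicts $\sum g>0$.

Finally, we compare with ordinary Average Universality. Let
$$D_{\rm cl}(\beta)\triangleq2H^{-1}(\beta)\big(1-H^{-1}(\beta)\big).$$

**Corollary 2.** *For every $\beta\in(0,1)$, we have $D(\beta)<D_{\rm cl}(\beta)$. If $1/(2D_{\rm cl}(\beta))<c<1/(2D(\beta))$, the family of Theorem 2 is $\big((1+o(1))2^{-m},\lceil2^{\beta n}\rceil\big)$-AU, yet the conclusion of Theorem 2(b) holds.*

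*Proof.* Lemma B.3 gives the inequality. For sets, repeat the proof of (a) with Lemma B.2 in place of Lemma III.1. This gives the Weak AU property, which implies AU for this ensemble [1, Lemma IV.1]. □

## Appendix A: Proofs

### A. Proof of Lemma IV.1

Given a positive definite density matrix $\sigma$ and a Hermitian involution $Z$, put
$$\rho_x=\sqrt\sigma\,P_x\sqrt\sigma,\qquad P_x=\tfrac12\big(I+(-1)^xZ\big).$$
The operators $\rho_x$ and $P_x\sigma P_x$ have the same spectrum. Therefore
$$1-2e(\rho)=\operatorname{tr}(Z\sqrt\sigma Z\sqrt\sigma),\qquad H(X|Q)=S\big(\tfrac12(\sigma+Z\sigma Z)\big)-S(\sigma).\tag{8}$$

Fix $0<k<1$ and $a=\pi K'/K$. Let $\Lambda$ be either $a\mathbb Z$ or $a(\mathbb Z+\frac12)$. Let $v_1<\dots<v_N$ be its first $N$ nonnegative points, and put $\Lambda_N=\{\pm v_j\}$ and $x_j=\tanh v_j$. Give $\Lambda_N$ the probability distribution proportional to $\operatorname{sech}v$, and let $z_j^2$ be the mass of the set $\{\pm v_j\}$.

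Take anticommuting Hermitian involutions $\chi_1,\dots,\chi_N,\psi_1,\dots,\psi_N$ on $N$ qubits, and define
$$\sigma=2^{-N}\prod_{j}(I+ix_j\chi_j\psi_j),\qquad Z=\sum_jz_j\chi_j.\tag{9}$$

*The error.* The operators $i\chi_j\psi_j$ commute, and their joint eigenvalues run once through $\{\pm1\}^N$. The operator $\chi_j$ flips only the $j$th sign. Thus the cross terms in (8) vanish, and
$$1-2e(\rho)=\sum_jz_j^2\sqrt{1-x_j^2}\ \longrightarrow\ \frac{\sum_{v\in\Lambda}\operatorname{sech}^2v}{\sum_{v\in\Lambda}\operatorname{sech}v}\qquad(N\to\infty).\tag{10}$$

*The entropy.* Put $J(v)=H(1/(1+e^{2v}))$. Then $S(\sigma)=\sum_jJ(v_j)$.

Identify the Clifford algebra linearly with the exterior algebra, so that products of orthogonal vectors become wedge products. Then $2^N\sigma$ is the exterior exponential of $\omega=i\sum_jx_j\chi_j\wedge\psi_j$. Write $\omega=\omega_0+Z\wedge\zeta$, where $\omega_0$ and $\zeta$ involve only directions orthogonal to $Z$. We have
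$$\exp\omega=\exp\omega_0+Z\wedge\zeta\wedge\exp\omega_0 .$$
Conjugation by $Z$ fixes the first summand and negates the second. Hence $\frac12(\sigma+Z\sigma Z)=2^{-N}\exp\omega_0$.

The coefficient matrix of $\omega_0$ in the basis $i\chi_j\wedge\psi_l$ is $(I-\mathbf z\mathbf z^\top)\operatorname{diag}(\mathbf x)$. After orthogonal changes of the generators, $2^{-N}\exp\omega_0$ has the form (9), with the $x_j$ replaced by the singular values of this matrix. One singular value is zero. The squares of the others are the eigenvalues of $\operatorname{diag}(\mathbf x)^2$ compressed to $\mathbf z^\perp$, which are the roots of $\sum_jz_j^2/(t-x_j^2)=0$.

Write these roots as $t=\tanh^2y_j$, with $v_j<y_j<v_{j+1}$. Then
$$H(X|Q)=1+\sum_{j<N}J(y_j)-\sum_{j\le N}J(v_j).\tag{11}$$
Since $\operatorname{sech}v/(\tanh y-\tanh v)=\cosh y/\sinh(y-v)$, partial fractions turn the equation for $y_j$ into
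$$\sum_{v\in\Lambda_N}\frac1{\sinh(y-v)}=0 .$$
The corresponding sum over all of $\Lambda$ is strictly decreasing on $(v_j,v_{j+1})$, and by symmetry it vanishes at the midpoint. Thus $y_j\to v_j+a/2$ for each $j$.

The terms $J(y_j)\le J(v_j)$ have a summable bound, so we may pass to the limit in (11). By Lemma B.1(iii), the pair $(H(X|Q),e(\rho))$ tends to $(B(k),\delta(k))$ for $\Lambda=a\mathbb Z$. For $\Lambda=a(\mathbb Z+\frac12)$ it tends to $(B(1/k),\delta(1/k))$. The remaining rate $\beta=1/2$ follows by continuity. □

### B. Proof of Lemma IV.2

We first treat $\rho^{\otimes n}$. Let $\Delta=\rho_0-\rho_1$, and work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_j$. Let $O_d$ be the Hermitian solution of $\sigma^{\otimes d}O_d+O_d\sigma^{\otimes d}=2\Delta^{\otimes d}$. Solving entrywise gives
$$F_d\triangleq\operatorname{tr}(\Delta^{\otimes d}O_d)=\operatorname{tr}(\sigma^{\otimes d}O_d^2)=\lambda^d\,\mathbb E\operatorname{sech}(L/2).$$
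Here $L$ is a sum of $d$ independent copies of $\ln(\sigma_j/\sigma_l)$, where $(j,l)$ has probability $|\Delta_{jl}|^2/(\lambda\sqrt{\sigma_j\sigma_l})$. These copies are bounded and symmetric. Since $\operatorname{sech}x\ge e^{-|x|}$, Jensen's inequality gives $F_d\ge\lambda^de^{-O(\sqrt d)}$.

Discard the rows of weight above $(\ln n)^{3/2}$, which contribute $o(1)$ to $\sum_i\lambda^{d_i}$. Over the remaining rows, $F\triangleq\sum_iF_{d_i}\ge n^{\Omega(1)}$, and each row intersects $n^{o(1)}$ others.

Given a string $\mathbf y$, the observer measures
$$T=\sum_i(-1)^{y_i+b_i}O^{(i)},$$
where $O^{(i)}$ is $O_{d_i}$ acting on the support of row $i$.

If $\mathbf y$ is uniform and independent of $Q$, then $T$ has mean $0$ and variance $F$. If $\mathbf y=h(X)$, the $i$th summand has mean $F_{d_i}$ and second moment $F_{d_i}$. Disjoint rows give uncorrelated summands. By Cauchy–Schwarz, any other covariance is at most $\frac12(F_{d_i}+F_{d_j})$ in modulus. So in this case $T$ has mean $F$ and variance at most $n^{o(1)}F$.

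By Chebyshev's inequality, the test $T>F/2$ errs with probability at most $n^{o(1)}/F\to0$ in either case. Hence $\operatorname{dist}(h,\rho^{\otimes n})\to1$.

Since $H(X|Q)>\beta$, the asymptotic equipartition property [14] provides $n$-bit states $\rho^{(n)}$ with min-entropy at least $\beta n$ and $\|\rho^{(n)}-\rho^{\otimes n}\|_1\to0$. They do not depend on $h$, and substituting them changes $\operatorname{dist}$ by $o(1)$. □

## Appendix B: Auxiliary Lemmas

**Lemma B.1.**

*(i) The function $\delta$ is absolutely continuous, $\delta'$ is positive and locally in $L^3$, and $B(k)\ln2=\int_0^kK'(\kappa)\delta'(\kappa)\,d\kappa$ for all $k>0$. The function $D$ is an increasing convex bijection $[0,1]\to[0,1/2]$.*

*(ii) For all $x>0$,*
$$\int_0^x\frac{\delta'(\kappa)\,d\kappa}{\sqrt{1-\kappa^2/x^2}}=g(x)\triangleq\frac{1-\sqrt{(1-x^2)_+}}2 .$$

*(iii) For $0<k<1$ and $a=\pi K'/K$, we have $B(k)=\sum_{j\ge1}(-1)^{j-1}J(ja/2)$. The limit in (10) equals $1-2\delta(k)$ for $\Lambda=a\mathbb Z$, and $1-2\delta(1/k)$ for $\Lambda=a(\mathbb Z+\frac12)$.*

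*Proof.* We use the following classical formulas [15]:
$$\frac{dE}{dk}=\frac{E-K}k,\qquad\frac{dK}{dk}=\frac{E-(1-k^2)K}{k(1-k^2)},\qquad\frac{da}{dk}=-\frac{\pi^2}{2k(1-k^2)K^2},$$
$$k=4e^{-a/2}\prod_{j\ge1}\Big(\frac{1+e^{-2ja}}{1+e^{-(2j-1)a}}\Big)^4,$$
$$\operatorname{dn}x=\frac\pi{2K}\sum_{j\in\mathbb Z}\frac{e^{i\pi jx/K}}{\cosh ja},\qquad k\operatorname{cn}x=\frac\pi{2K}\sum_{j\in\mathbb Z+1/2}\frac{e^{i\pi jx/K}}{\cosh ja}.$$
Moreover, $\operatorname{dn}^2=1-k^2+k^2\operatorname{cn}^2$ has mean $E/K$ over a period.

(iii) Setting $x=0$ shows that the denominators in (10) are $2K/\pi$ and $2kK/\pi$, respectively. Parseval's identity gives the numerators $4KE/\pi^2$ and $4K(E-(1-k^2)K)/\pi^2$. This proves the second claim.

For the first claim (compare [13]), the product formula gives
$$M(a)\triangleq\sum_{j\ge1}(-1)^{j-1}\ln(1+e^{-ja})=\frac14\ln\frac4k-\frac a8,\qquad \frac{dM}{da}=\frac{(1-k^2)K^2}{2\pi^2}-\frac18 .$$
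The entropy series, multiplied by $\ln2$, equals $M-a\,dM/da$. This is $B(k)\ln2$.

(i) For $k<1$, differentiation gives $\delta'(k)=(K-E)/(\pi k)$ and $\delta'(1/k)=(K-E)/\pi$. These are positive, and the only singularity is logarithmic, at $1$. Next,
$$\frac{d}{dk}\big(B\ln2\big)=-a\,\frac d{dk}\frac{(1-k^2)K^2}{2\pi^2}=\frac{K'(K-E)}{\pi k}=K'\delta',$$
and $B(0)=0$ by (iii). The same differential identity holds beyond $1$, because $K'(1/k)=kK'(k)$. Thus $dD/d\beta=\ln2/K'(k)$ is positive and increasing. The endpoint values follow from Def. 2.

(ii) For all $\kappa>0$,
$$\delta(\kappa)=\frac2\pi\int_0^{\pi/2}g(\kappa\sin\phi)\,d\phi=\frac2\pi\int_0^\kappa g'(t)\arccos(t/\kappa)\,dt .$$
For $\kappa>1$, the first equality follows from the substitution $\kappa\sin\phi=\sin\phi_1$. Hence
$$\delta'(\kappa)=\frac2\pi\int_0^\kappa\frac{t\,g'(t)\,dt}{\kappa\sqrt{\kappa^2-t^2}} .$$
Now apply Tonelli's theorem and
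$$\int_t^x\frac{d\kappa}{\kappa\sqrt{(\kappa^2-t^2)(x^2-\kappa^2)}}=\frac\pi{2tx}.\qquad\square$$

The next lemma is a tail form of the average distance bound of Ahlswede and Althöfer [16], included for completeness.

**Lemma B.2.** *The function $D_{\rm cl}$ is convex, so $2D_{\rm cl}(\beta)\le\beta$. If $\theta<D_{\rm cl}(\beta)$ and $X,X'$ are independent and uniform on a set of size at least $2^{\beta n}$, then $\mathbb P(|X+X'|\le\theta n)\le e^{-\Omega(n)}$, uniformly in the set.*

*Proof.* Convexity follows by inverting the concave increasing relation
$$\beta=1-\sum_{j\ge1}\frac{(1-2D_{\rm cl})^j}{2j(2j-1)\ln2}.$$
Let $U$ contain each coordinate independently with probability $1-e^{-s}$. Then $\varphi(s)\triangleq\mathbb Ee^{-s|X+X'|}=\mathbb P(X_U=X'_U)$.

Condition on this event. The strings are now i.i.d. given $Y=(U,X_U)$, and they coincide with probability at most $2^{-\beta n}e^{sn}$. Therefore $\sum_iH(X_i|Y)\ge H(X|Y)\ge(\beta-2s)n$. Their mean distance equals $-(\ln\varphi)'(s)$, and by convexity it is at least $nD_{\rm cl}(\beta-2s)$. Thus $\varphi(s)\le\exp(-snD_{\rm cl}(\beta-2s))$. Apply Markov's inequality with a small fixed $s$. □

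**Lemma B.3.** *For $0<\beta<1$, we have $D(\beta)<D_{\rm cl}(\beta)$.*

*Proof.* We use the masked pure states of [10]. In (8), take $Z=\operatorname{diag}(1,-1)$ and a qubit state $\sigma$ with diagonal $(1-t,t)$ and eigenvalues $(1-v,v)$, where $H(t)-H(v)=\beta$. Then $H(X|Q)=\beta$. As $v\to0$,
$$e(\rho)=2|(\sqrt\sigma)_{01}|^2=\frac{2t(1-t)-2v(1-v)}{1+2\sqrt{v(1-v)}}=D_{\rm cl}(\beta)(1-2\sqrt v)+O\big(v\log\tfrac1v\big).$$
This is below $D_{\rm cl}(\beta)$ for small $v>0$. By Corollary 1, it is at least $D(\beta)$. □

## Appendix C: The Best LDPC Ensemble

In the (almost) right-regular ensemble of [1, App. C], each row is the sum of $d$ independent uniformly chosen standard basis vectors. To first order, no LDPC ensemble is secure at a smaller degree.

**Theorem 3.** *Fix $0<\alpha<\beta<1$, let $m=\lfloor\alpha n\rfloor$, and put $c_\star=-1/\ln(1-2D(\beta))$.*

*(a) If $c>c_\star$ and $d\ge c\ln n$ is odd, the (almost) right-regular ensemble satisfies the conclusion of Theorem 2(a).*

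*(b) If $c<c_\star$, the conclusion of Theorem 2(b) holds for every ensemble that, with probability tending to one, has average row weight at most $c\ln n$ and column weights $n^{o(1)}$.*

*Proof.* (a) Here $2^mr(w)=(1+(1-2w/n)^d)^m$ by [1, Prop. C.4], which is decreasing in $w$ for odd $d$. Choose $\theta<D(\beta)$ with $-c\ln(1-2\theta)>1$. Then $m(1-2\theta)^d\le n^{-\Omega(1)}$, and $m(1-2\theta_0)^d=o(n)$ for every fixed $\theta_0\in(0,\theta)$. The three cases of Section IV go through as before.

(b) Lemma IV.1 gives a state with $H(X|Q)>\beta$ and $c\ln(1/\lambda)<1$. By Jensen's inequality, $\sum_i\lambda^{d_i}\ge m\lambda^{c\ln n}=n^{\Omega(1)}$. Apply Lemma IV.2. □

At entropy rate $1/2$, the optimal degree is therefore $(1+o(1))\log_{\pi/2}n$.
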